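# Products, Forests and Nothing Else:

Claude

*Autonomous unpublished manuscript*

## Which Witness Families Have a Closed Form, and Which Do Not

## Abstract

A structured attention layer sums over a family of witnesses, and it is cheap when that sum has a closed form. The closed forms in use are products, for subsets, and the Laplacian determinant, for forests and walks. We prove that there are no others among families of directed graphs closed under subgraphs and disjoint unions. If such a family only bounds the out-degree, only bounds the in-degree or only forbids 2-cycles, its sum is a product and token states compute it. If it is the family of rooted forests, in either direction, pair states are necessary and sufficient. Every other family needs states on tuples of $n^{\Omega(1)}$ of the $n$ tokens, at any depth, width and precision. That bound is unconditional for anonymous networks, and no algorithm of any kind computes these sums in polynomial time unless FPT = W[1]. The proof shows that in a tractable family of bounded out-degree, the choices of different tokens interact only around a directed cycle. The forest family also has a price: it needs inverse temperature of order $n\log n$, where products need $\log n$.

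## 1 Introduction

Few sums over witnesses are known to have a closed form, and no theorem says whether more exist. Mohsenvand[1] describes a layer by the family of witnesses it sums over, each weighted by a product over its parts, and recommends families whose sum has a closed form. That paper gives three: subsets, walks and spanning trees. Structured attention and dependency parsing rely on the same determinant[2–4]. Attempts to go further have been ruled out one family at a time, as for matchings[5] and for dependency trees with limits on the number of children[6].

The question decides when higher-order layers can help. If some natural family had a closed form over triples but none over pairs, a third-order layer would gain what the determinant gains at second order. There are uncountably many candidates, since any set of cycle lengths may be forbidden.

We classify all of them under two closure conditions: part of a witness is a witness, and two witnesses on disjoint tokens form a witness. The answer is Table 1. The order that a family needs is one, two or polynomial in the number of tokens. Up to reversing arcs, exactly one family needs order two.

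**Table 1 | Every additive family.** $G_{uv}$ is the potential of the arc $u\to v$, and $e_m$ is the elementary symmetric polynomial. Each row also stands for its reversal. The last column is Proposition 3.

| Witnesses | Closed form of $Z$ | Order | Inverse temperature |
|---|---|---|---|
| out-degree at most $d$, for $0\le d\le\infty$ | $\prod_u\sum_{m\le d}e_m(G_{u\cdot})$ | 1 | $O(\log n)$ |
| no 2-cycle | $\prod_{u<v}(1+G_{uv}+G_{vu})$ | 1 | $O(\log n)$ |
| in-forests | $\det(I+\mathrm{diag}(G\mathbf 1)-G)$ | 2 | $\Theta(n\log n)$ |
| any other | none | $n^{\Omega(1)}$ | |

## 2 Families, networks and order

A witness here is a set of arcs between tokens. Digraphs are finite and have no loops. A *digon* is a pair of opposite arcs. A class $\mathcal F$ of digraphs without parallel arcs is an *additive family* if it contains the one-vertex graph and is closed under isomorphism, subgraphs and disjoint unions. For a non-negative $n\times n$ matrix $G$ with zero diagonal, its partition function is

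$$Z_{\mathcal F}(G)=\sum_{H\in\mathcal F,\ V(H)=[n]}\ \prod_{(u,v)\in H}G_{uv}.\tag{1}$$

An *in-forest* has out-degrees at most one and no directed cycle. An *out-forest* is the reversal of an in-forest.

A network of order $k$ keeps a state for each $k$-tuple $\bar u$ of tokens. The initial state is the atomic type $\mathrm{atp}(\bar u)$, which lists the equalities and potentials among the entries. Layer $\ell$ applies

$$h_{\bar u}\leftarrow f_\ell\Big(h_{\bar u},\ \{\!\{(\mathrm{atp}(\bar u,v),\,h_{\bar u[1\leftarrow v]},\dots,h_{\bar u[k\leftarrow v]})\}\!\}_v\Big),\tag{2}$$

and the output is a function of the multiset of final states. The functions and the depth are arbitrary and may depend on $n$. Order one contains attention with pair biases. Order two contains the pair layers, joins and propagators of [1], started from anonymous states.

Call two matrices *$k$-equivalent* if no network of order $k$ separates them. This is folklore $k$-dimensional Weisfeiler–Leman equivalence[7,8]. Let $\mathrm{ord}_{\mathcal F}(n)$ be the least $k\ge1$ at which networks compute $Z_{\mathcal F}$ on all inputs with at most $n$ tokens. Equivalently, it is the least $k$ for which $Z_{\mathcal F}$ agrees on all $k$-equivalent inputs of those sizes.

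**Theorem 1 (Closed-form law).** *Let $\mathcal F$ be an additive family.*

*(i) If $\mathcal F$ consists of all digraphs of out-degree at most $d$, or all of in-degree at most $d$, where $0\le d\le\infty$, or all without a digon, then $\mathrm{ord}_{\mathcal F}(n)=1$.*

*(ii) If $\mathcal F$ consists of all in-forests, or all out-forests, then $\mathrm{ord}_{\mathcal F}(n)=2$ for $n\ge6$.*

*(iii) In every other case there is $\delta>0$ such that $\mathrm{ord}_{\mathcal F}(n)\ge n^\delta$ for all large $n$.*

We call the families in (i) and (ii) *listed*. Part (iii) covers matchings, disjoint paths, acyclic digraphs with or without a bound on the number of parents, polytrees, and rooted forests of bounded depth or bounded branching.

With token names and arbitrary updates, a network can gather the whole input in one state. The obstacle is then time.

**Theorem 2 (Time law).** *Unless FPT = W[1], the partition function of an additive family is computable in polynomial time on non-negative integer matrices if and only if the family is listed.*

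The Exponential Time Hypothesis implies FPT ≠ W[1].

Walks add nothing to the list, because the walk sum is a read-out of the forest family. Let $P$ be a non-negative matrix with zero diagonal and row sums $r_u<1$, and put $G_{uv}=P_{uv}/(1-r_u)$. Draw an in-forest with probability proportional to its weight in (1). The matrix-forest theorem[9] gives

$$(I-P)^{-1}_{uv}\,(1-r_v)=\Pr[\text{the root of }u\text{ is }v].\tag{3}$$

## 3 Why only the determinant survives

The cost of a family is set by its cumulants. Write $w(H)=1$ if $H\in\mathcal F$ and $w(H)=0$ otherwise. A *fracture*[10] $\rho$ of a digraph $K$ partitions the arc ends at each vertex $x$ into $|\rho_x|$ *pieces*, and $K^\rho$ has one vertex for each piece. The *cumulant* of $K$ is

$$c(K)=\sum_\rho\mu(\rho)\,w(K^\rho),\qquad \mu(\rho)=\prod_x(-1)^{|\rho_x|-1}(|\rho_x|-1)!\,.\tag{4}$$

It measures the part of membership that depends on every junction of $K$ at once. A non-zero cumulant on a graph of large treewidth forces large order (Lemma 1).

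A proof of Theorem 1 must leave room for the determinant, which has non-zero cumulants on cycles of every length. We therefore find where the cumulants of a cheap family can lie. A *ring* is a directed cycle of length at least two, with the reverses of some of its arcs added and with pendant arcs from its vertices to new leaves.

**Theorem 3 (Ring law).** *Let $\mathcal F$ be an additive family of bounded out-degree for which the bound in Theorem 1(iii) fails. If $K$ is connected, has no parallel arcs and satisfies $c(K)\ne0$, then $K$ is an out-star or a ring.*

The proof gives one token $p$ copies of its arcs, for a large prime $p$. Modulo $p$, the degree bound leaves only the fractures that regroup these copies by cyclic shifts, and those fractures are covering graphs of $K$. So a non-zero cumulant passes to a cover. If a cycle unwound by that cover misses some token's out-arcs, a second shift unwinds $K$ into a grid, and the cumulant must vanish.

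Rings then leave two possibilities. At out-degree one, the cumulant of a figure of eight forces all cycles to be allowed or all to be forbidden. The second case is the determinant. At larger out-degree, two copies of a forbidden ring can be made to share an arc, and inclusion–exclusion gives their union the impossible value $w=-1$. A second figure of eight excludes the rings that cannot branch in this way.

## 4 What the law implies elsewhere

The lower bound does not depend on the read-out. The attention weights of a structured layer are its arc marginals, and their sum is the mean number of arcs in a witness.

**Proposition 1 (Read-outs).** *For an unlisted additive family, the bound in Theorem 1(iii) also holds for computing the mean number of arcs. Moreover, for each fixed $k$ there is $\varepsilon>0$ such that, at every large $n$, every network of order $k$ misses $\log Z_{\mathcal F}$ by at least $\varepsilon n$ on some input.*

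Without closure under unions, the law still governs every part of a family that can be repeated.

**Proposition 2 (Subgraph-closed classes).** *Let $\mathcal F$ be closed under isomorphism, subgraphs and adding isolated vertices, and let $\mathrm{ord}_{\mathcal F}$ be bounded. Then every maximal additive subfamily of $\mathcal F$ is listed. In particular, if $\mathcal F$ contains matchings of every size, it contains all in-forests or all out-forests.*

The one family that needs pairs is also the one listed family that cannot be read at logarithmic inverse temperature. The size law of [1] gives the threshold $\log|F|$ for a set $F$ of witnesses with freely chosen scores and unit margin. Scores that add over arcs behave as follows.

**Proposition 3 (Temperature).** *Let $G_{uv}=e^{\beta s_{uv}}$ for $u\neq v$, with integer scores and $n\ge3$. For the families in Theorem 1(i), the witnesses of highest score carry at least half of $Z$ whenever $\beta\ge\log(2n^4)$. For forests this holds whenever $\beta\ge(n-1)\log(n+1)$, and for some scores in $\{-1,1\}$ it requires $\beta\ge\log((n-2)!)$.*

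## 5 Discussion

For exact sums over additive families, no fixed order above two helps. A new closed form must give up a hypothesis, and some do. The digraphs with no directed cycle made only of vertices of out-degree one are not closed under subgraphs. By inclusion–exclusion, their partition function is $\det(\mathrm{diag}_u\prod_v(1+G_{uv})-G)$. We do not classify such families, nor families with prior weights, spanning constraints or a given order on the tokens. We also prove nothing about training, so the hypothesis of [1] that closed forms are easier to learn remains open.

Several of the tools have precedents. Curticapean, Dell and Marx[11] showed that a combination of homomorphism counts is as hard as its hardest term. Roth, Schmitt and Wellnitz[10] introduced fractures, the coefficient (4) and its evaluation modulo $p$ on symmetric graphs. Similar fixed-point arguments apply to induced subgraphs[12,13]. Lemma 1 adapts the construction of Cai, Fürer and Immerman[8] and its link to treewidth[14]. The covers are standard voltage graphs[15].

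The closest classification is that of Peyerimhoff et al.[16], for minor-closed properties of undirected graphs. There a property is tractable only if it always holds or has bounded matching number, so no determinant appears. The immanant dichotomies[17,18] do single out the determinant and its close relatives, but only among character-weighted sums over cycle covers. What this paper adds is the classification of all additive families of digraphs, and the ring law behind it.

## Methods

### Cited results

Besides the matrix-forest theorem, we use the following.

- **Walls**[19]. There is $\gamma>0$ such that every graph of large treewidth $t$ has a subgraph of maximum degree three and treewidth above $t^\gamma$.
- **Havens**[20]. If $S$ has treewidth above $k$, one can assign to each set $U$ of at most $k+1$ vertices a component $\eta(U)$ of $S-U$, so that $U\subseteq U'$ implies $\eta(U')\subseteq\eta(U)$.
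- **Constraint problems**[21]. Take a recursively enumerable class of graphs of unbounded treewidth. Unless FPT = W[1], binary constraint problems of size $N$ whose constraint graph $\Sigma$ lies in the class cannot be decided in time $f(\Sigma)N^{O(1)}$ with $f$ computable.
- **Independence rule** (Weisner's theorem[22]). Divide a finite set into two non-empty parts. If $f(\pi)$ depends only on the restrictions of the partition $\pi$ to the two parts, then $\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,f(\pi)=0$.

We also use the standard fact that disjoint unions preserve $k$-equivalence.

### Tests

From here on digraphs may have parallel arcs, and then $w=0$. A digraph is *allowed* if $w=1$. Connectivity, cycles, bridges and blocks refer to the underlying multigraph. Cumulants ignore isolated vertices.

A *test* $T$ is a loopless multigraph, its *skeleton*, made of *nodes* and *links*. Each node carries an allowed digraph, its *gadget*. Each link specifies an arc from a vertex of the gadget at one end to a vertex of the gadget at the other. The value $w(T)$ is that of the assembled digraph. The size $|T|$ counts the links and the vertices and arcs of all gadgets. A digraph is a test with one-vertex gadgets.

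A fracture partitions the link ends at each node, and in $T^\rho$ every piece receives its own copy of the gadget. Define $c(T)$ by (4). Möbius inversion gives

$$w(T)=\sum_\rho c(T^\rho).\tag{5}$$

Both $w$ and $c$ multiply over disjoint unions. If every fracture of $T$ is allowed, then $c(T)=0$ unless the skeleton is a matching.

### Counting modulo a prime

Call $\mathcal F$ *tame* if there is an infinite set $\mathcal P$ of primes with the following property. For every constant $C$ and all large $p\in\mathcal P$, every test of size at most $p^C$ whose skeleton has treewidth at least $p/C$ has cumulant zero.

In each argument below a graph is fixed first, and $p\in\mathcal P$ is then taken large. All tests have size polynomial in $p$. A test is *wide* if its treewidth is $\Omega(p)$, for instance if it has a $K_{p,p}$ minor. For a tame family, wide tests have $c=0$. Congruences are modulo $p$.

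If a $p$-group acts on $T$, then (4) and (5) remain true modulo $p$ when restricted to invariant fractures. Suppose that $\rho_1,\dots,\rho_m$ are invariant, and that every invariant fracture refining none of them has cumulant zero. Inclusion–exclusion in (5) gives

$$w(T)\equiv\sum_{\emptyset\ne I\subseteq[m]}(-1)^{|I|+1}\,w(T^{\rho_I}),\tag{6}$$

where $\rho_I$ is the common refinement of the $\rho_i$ with $i\in I$. If every $T^{\rho_I}$ is allowed, then $T$ is allowed. With the trivial group, (6) is an equality.

A *bundle* is a set of $p$ ends at one node, rotated by a subgroup $\mathbb Z_p$. In an invariant fracture it is either *whole*, lying in one piece, or *scattered* over $p$ pieces. In the second case those pieces contain no end fixed by that subgroup.

For example, take $p$ copies each of two tests $T_1$ and $T_2$, which may be single nodes, with marked nodes $x$ and $y$. Form $T$ by adding the same kind of link from every copy of $x$ to every copy of $y$. The group $\mathbb Z_p^2$ acts. Let $T_x$, $T_y$ and $T_{xy}$ scatter the new bundles at the copies of $x$, of $y$ and of both. A fracture that keeps both whole is wide, so for a tame family

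$$w(T)\equiv w(T_x)+w(T_y)-w(T_{xy}).\tag{7}$$

### Covers

A *voltage* $z$ assigns to each arc of $K$ an element of $A=\mathbb Z_p$ or $\mathbb Z_p^2$. The cover $K[z]$ has an arc $(u,g)\to(v,g+z(e))$ for each arc $e=(u,v)$ and each $g\in A$. The *sum* of a closed walk adds its voltages, negating those of arcs traversed backwards. The sums determine the cover up to isomorphism. Since $A$ acts freely on the vertices,

$$c(K[z])\equiv\sum_\rho\mu(\rho)\,w(K^\rho[z]).\tag{8}$$

If $K$ is connected and its sums generate $\mathbb Z_p^2$, then $K[z]$ is wide. To see this, choose two closed walks of bounded length at a vertex $o$ whose sums form a basis. Let $S_g$ be the union of their lifts from $(o,g)$. Each $S_g$ is connected, each vertex lies in boundedly many of them, and $S_g$ meets $S_{g'}$ when $g$ and $g'$ differ by a basis vector. In a tree decomposition of $K[z]$, replace each bag by the set of $g$ for which $S_g$ meets it. The result is a tree decomposition of the $p\times p$ grid, whose treewidth is $p$.

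### AI usage

The proofs were produced by an AI system. They are given in full below and have not been machine-checked.

## A Proofs

### Theorems 1 and 2: reduction to tame families

*Listed families.* The formulas of Table 1 take polynomial time. One layer of order one computes the factors of each product. Order two computes the powers of $\mathrm{diag}(G\mathbf 1)-G$, and their traces give the determinant by Newton's identities. A directed 6-cycle and two directed 3-cycles are 1-equivalent, but they contain 63 and 49 forests. This proves (i) and (ii).

**Lemma 1.** *Let $c(T)\ne0$, and let the skeleton of $T$ have a subgraph $S$ of maximum degree three and treewidth above $k$. Then $Z_{\mathcal F}$ differs on two $k$-equivalent integer matrices with at most $8|T|^2$ tokens.*

*Proof.* For each node $x$, let $\Omega_x$ be the set of even-weight 0/1 vectors indexed by the links of $S$ at $x$. Given positive integers $\lambda_x$, build a matrix $G_\emptyset$ as follows. For each $i\le\lambda_x$ and $\alpha\in\Omega_x$, take a copy of the gadget of $x$ with potential $t$ on its arcs. For each link $e$, add $y_e$ to the specified arc between the copies $(i,\alpha)$ and $(i',\alpha')$ at its two ends, unless $e\in S$ and $\alpha_e\ne\alpha'_e$. For a node $o$ that meets a link of $S$, define $G_o$ in the same way, with odd-weight vectors at $o$.

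*The values differ.* In $Z_{\mathcal F}$, take the coefficient of $t^N\prod_ey_e$, where $N$ is the total number of arcs in all gadget copies. A term uses every gadget arc and chooses one arc for each link. Grouping link ends by the copy they use gives a fracture $\rho$. The term contributes $w(T^\rho)$, because unused copies are allowed components. If two links choose the same arc, the term is absent and $w(T^\rho)=0$ as well. By (5) the coefficient is

$$\sum_\sigma c(T^\sigma)\,h(\sigma)\prod_x\lambda_x^{|\sigma_x|},\tag{9}$$

where $h(\sigma)$ counts the assignments of vectors to pieces that agree along $S$.

The coefficient of $\prod_x\lambda_x$ in (9) comes only from the unsplit test. There $h>0$ for $G_\emptyset$, by the zero vectors, and $h=0$ for $G_o$, by parity. So the two values of $Z_{\mathcal F}$ differ for some $\lambda_x\le\deg x+1$ and some positive integers $t$ and $y_e$. As $|\Omega_x|\le4$, the size bound follows.

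*The inputs are equivalent.* Let $\eta$ be a haven of $S$. Flipping the coordinates along a path of $S$ from $o'$ to $o$ is an isomorphism $G_{o'}\to G_o$. It preserves nodes and fixes the tokens over nodes off the path. We claim that a tuple $\bar u$ over a node set $U$ has the same state in $G_\emptyset$ and $G_o$, at every layer, whenever $o\in\eta(U)$.

This holds initially. For the inductive step, choose for each node $x$ some $o'\in\eta(U\cup\{x\})$, and let $\theta_x$ flip a path from $o'$ to $o$ inside $\eta(U)$. For a token $v$ over $x$, the entry of (2) indexed by $v$ is the same in $G_\emptyset$ and $G_{o'}$ by induction. Since $\theta_x$ fixes $\bar u$, that entry equals the one indexed by $\theta_xv$ in $G_o$. The multisets therefore agree, which proves the claim. For $o\in\eta(\emptyset)$, the same flips match the final states over each tuple of nodes. □

*If the bound in (iii) fails, $\mathcal F$ is tame.* Choose $n_i\ge2^{i^3}$ with $\mathrm{ord}_{\mathcal F}(n_i)\le n_i^{1/i^2}$, and primes $p_i\in[n_i^{1/i},2n_i^{1/i}]$. Suppose that a test of size at most $p_i^C$ and treewidth at least $p_i/C$ has $c\ne0$. Lemma 1 and the wall theorem give $\mathrm{ord}_{\mathcal F}(8p_i^{2C})\ge(p_i/C)^\gamma$. For large $i$ this is impossible, because $8p_i^{2C}\le n_i$ and $\mathrm{ord}_{\mathcal F}(n_i)\le p_i^{1/i}$.

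*If $Z_{\mathcal F}$ takes polynomial time and FPT ≠ W[1], $\mathcal F$ is tame.* Membership of $H$ can be read from the top coefficient of $Z_{\mathcal F}(tH)$, so the tests with $c\ne0$ can be enumerated. Take a binary constraint problem on the skeleton of one of them. In the construction above, replace each $\Omega_x$ by the domain, and keep a link's arc exactly when its constraint holds. The coefficient of $\prod_x\lambda_x$ in (9) is then $c(T)$ times the number of solutions.

To extract it, set each $y_e$ to $0$ or to a common value $y$, and interpolate in $t$ and $y$. Keep the degree in $y$ equal to the number of links, apply inclusion–exclusion over the links, and interpolate in the $\lambda_x$. This takes $f(T)$ times a polynomial number of steps. By the result on constraint problems, the tests with $c\ne0$ have bounded treewidth, so $\mathcal F$ is tame.

It remains to show that every tame family is listed.

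### Theorem 3 (ring law)

Let $\mathcal F$ be tame, with largest out-degree $d<\infty$. The case $d=0$ is trivial, so let $p>d\ge1$.

**Lemma 2.** *Moving the head of a bridge to a new leaf does not change $w$. Hence every tree with out-degrees at most $d$ is allowed, and $c(K)=0$ if $K$ has a bridge whose head is not a leaf.*

*Proof.* We may assume that the graph is connected. Let the bridge lead from $X$ to $Y$, and let $X^+$ be $X$ with the bridge as a pendant arc. Both $X^+$ and $Y$ are subgraphs, which gives one direction.

Suppose that both are allowed. Apply (7), with $T_1$ a single node with gadget $X$ and $T_2$ the digraph $Y$. In $T$ and $T_y$ some vertex has $p$ out-arcs, while $T_{xy}$ consists of copies of $X^+$ and $Y$. So $T_x$ is allowed, and it contains the given graph.

Moving every head turns a tree into out-stars. The last claim is the independence rule at the head of the bridge. □

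For a vertex $x$ of a block $B$, let $R_x$ be the subgraph formed by $x$ and everything that $x$ separates from $B$.

**Lemma 3.** *Let $K$ be connected, and let $B$ be a block that contains a cycle.*

*(a) Suppose that $c(K)\ne0$ and that two vertices $x,y$ have out-arcs in $B$. Then some $\mathbb Z_p$-voltage $z$, supported on $B$, has a cycle of non-zero sum and satisfies $c(K[z])\not\equiv0$.*

*(b) Suppose that $x\in B$ has an out-arc in $B$, or that $R_x$ has an arc. If a $\mathbb Z_p$-voltage $z$ vanishes on $R_x$ and has non-zero sum on a closed walk disjoint from $R_x$, then $c(K[z])\equiv0$.*

*Proof.* Let $E$ be the set of arcs of $B$ at $x$. A *shift* at $x$ is a voltage supported on $E$ that vanishes on one fixed arc of $E$. Since $B-x$ is connected, every non-zero shift has a cycle of non-zero sum.

Fix a fracture of $K$ at the vertices of $R_x$. Let $X$ be what $R_x$ becomes, including all pieces of $x$. We use $X$ as the gadget of nodes at which each arc of $E$ gives one bundle, all rotated by the same $\mathbb Z_p$. At such a node, a partition with more than $p$ pieces has $\mu\equiv0$. The other invariant partitions are of two kinds.

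- Every bundle is whole. These correspond to the partitions $\pi$ of $E$. If $x$ has an out-arc in $B$, they give $w=0$, because some vertex has $p$ out-arcs.
- There are $p$ pieces, each with one end from each bundle. These correspond to the shifts, and $\mu\equiv-1$ by Wilson's theorem.

*(a)* Define $Y$ at $y$ in the same way, and suppose first that $X$ and $Y$ are allowed. Take $p^2$ copies of $K$, indexed by $(i,j)$. Replace the copies of $R_x$ with a given $j$ by one node with gadget $X$. Replace the copies of $R_y$ with a given $i$ by one node with gadget $Y$. This test contains a subdivision of $K_{p,p}$, so its cumulant is zero.

The group $\mathbb Z_p^2$ acts. An invariant fracture that contributes consists of a shift $s$ at $x$, a shift $t$ at $y$ and a fracture $\rho$ of $K$ at the remaining vertices. It assembles to $K^{X,Y,\rho}[s,t]$, the cover with voltage $(s,t)$ of the corresponding fracture of $K$. Hence

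$$\sum_{s,t}\sum_\rho\mu(\rho)\,w\big(K^{X,Y,\rho}[s,t]\big)\equiv0.$$

This also holds when $X$ or $Y$ is not allowed, since every term is then zero. Sum over the fractures at $R_x$ and $R_y$ with their weights $\mu$. By (8), $\sum_{s,t}c(K[s,t])\equiv0$.

The term $s=t=0$ is $c(K)^{p^2}\not\equiv0$, so some other term is non-zero. Its cover is not wide, so its sums generate a subgroup of order $p$. That cover is therefore $p$ copies of $K[z]$, where $z$ is a non-zero one of $s$ and $t$.

*(b)* Suppose first that $X$ is allowed. In the cover $K[0,z]$, replace the $p$ copies of $R_x$ with second coordinate $j$ by one node $X_j$ with gadget $X$. The rest consists of $p$ copies of the cover of $K-R_x$, which is connected by hypothesis. Every bundle at every $X_j$ meets all $p$ copies. So a fracture is wide if it leaves the rest unsplit and some bundle whole.

For an invariant partition $\tau$ at the nodes $X_j$, let $W(X,\tau)$ be the sum of $\mu(\rho)w$ over the fractures $\rho$ of $K$ outside $R_x$. The test has cumulant zero, so

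$$\sum_sW(X,s)\equiv\sum_\pi\mu(\pi)\,W(X,\pi).\tag{10}$$

If $x$ has an out-arc in $B$, the right side is zero.

Otherwise let $X^\circ$ be $X$ without its arcs, and let $H$ be the digraph assembled from $\pi$. By (5) and Möbius inversion outside $R_x$, the value $W(X,\pi)$ is congruent to $\sum_\sigma c(H^\sigma)$. Here $\sigma$ runs over the invariant fractures of the digraph $H$ that split only gadget vertices.

The terms with a whole bundle are wide. In the others, no piece holds both a link end and an end of a gadget arc. So $H^\sigma$ is the disjoint union of a fracture of the gadgets and a fracture of the remaining arcs. By (5), the first factor sums to $w(X)=1$. Thus $W(X,\pi)\equiv W(X^\circ,\pi)$, and (10) for $X$ and for $X^\circ$ gives

$$\sum_sW(X,s)\equiv w(X)\sum_sW(X^\circ,s).$$

In both cases the resulting congruence also holds when $X$ is not allowed, since both sides vanish. Sum it over the fractures at $R_x$ with their weights $\mu$. In the second case the right side vanishes by the independence rule at $x$, applied to the ends in $E$ and the ends in $R_x$. So in both cases $\sum_sc(K[s,z])\equiv0$.

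For $s\ne0$ the sums of $(s,z)$ generate $\mathbb Z_p^2$, so the cover is wide. Only the term $c(K[0,z])=c(K[z])^p$ remains. □

Call a vertex *active* if it has an out-arc, and a *sink* otherwise. A *strand* between two distinct active vertices is an arc between them or a pair of arcs from them into a common sink. The *contact graph* joins two active vertices when they have a strand.

**Lemma 4.** *Under the hypotheses of Lemma 3(a), every closed walk of non-zero sum visits every active vertex of $K$. In particular all active vertices lie in $B$. If there are at least three, the contact graph is a cycle.*

*Proof.* For an active vertex in $B$, apply Lemma 3(b). Suppose that an active vertex $x$ lies outside $B$, and let $B'$ be the block at $x$ that leads towards $B$. If $B'$ is a bridge, its head is not a leaf, contrary to Lemma 2. Otherwise Lemma 3(b), applied to $B'$ and $x$, gives $c(K[z])\equiv0$, a contradiction.

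Take a cycle of non-zero sum. Sinks are never adjacent, so consecutive active vertices on it have a strand. A strand between two non-consecutive ones would split the cycle into two closed walks that each miss an active vertex. Both would have sum zero, which is impossible. □

Now let $K$ be as in the theorem. If it is a tree, it is an out-star by Lemma 2. Otherwise it has a block $B$ with a cycle. Two vertices of that cycle have out-arcs on it, so Lemma 4 applies. Every vertex outside $B$ is then a sink and a leaf.

*Lone arcs.* Let there be $m$ active vertices. Suppose that $m\ge4$, or that $m=3$ and $B$ has no sink. Each sink of $B$ then has exactly two in-neighbours, and they are consecutive. So $B$ is a cyclic sequence of $m$ *segments*, each formed by the strands between two consecutive active vertices. Call an arc *lone* if it lies in the only strand of its segment. We claim that all lone arcs point the same way round.

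Suppose that two lone arcs $e$ and $e'$ point in opposite ways. They form a cut, and both lead from one side $X$ to the other side $Y$. A cycle that avoids $e$ lies in one segment and has sum zero, so we may take $z$ to be supported on $e$. For each fracture $\rho$, the cover $K^\rho[z]$ is then a necklace of $p$ copies of $Y^\rho$, with consecutive copies joined through a copy of $X^\rho$. Let $X^{\rho+}$ be $X^\rho$ with $e$ and $e'$ as pendant arcs. We show that

$$w(K^\rho[z])=w(X^{\rho+})\,w(Y^\rho).\tag{11}$$

Both graphs on the right are subgraphs of the necklace, so assume that they are allowed. Take a much larger prime $q\in\mathcal P$. Arrange $p$ layers in a cycle, each of $q$ nodes with gadget $Y^\rho$. Join every two nodes in consecutive layers through their own node with gadget $X^\rho$. The group $\mathbb Z_q^p$ rotates the layers separately.

An invariant fracture either contains a subdivision of $K_{q,q}$ or has an acyclic skeleton. In the second case it and its refinements are allowed, by Lemma 2. By (6), taken modulo $q$, the test is allowed. It contains the necklace, which proves (11).

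The right side of (11) does not depend on which piece holds the head of $e$. By (8) and the independence rule, $c(K[z])\equiv0$. This contradiction proves the claim.

*The block has no sink.* Suppose that it has one. The cover $K[z]$ is connected, has no parallel arcs, has non-zero cumulant and has a sink with two in-neighbours. Replacing $K$ by it, we may assume $m\ge5$.

Number the active vertices $a_i$ cyclically, and let the sink $v$ receive arcs $f$ from $a_0$ and $e$ from $a_1$. The segment $a_0a_1$ has a second strand, since $e$ and $f$ point in opposite ways. If neither $a_0$ nor $a_1$ had an out-arc in its other segment, those segments would be the opposite lone arcs $a_{-1}\to a_0$ and $a_2\to a_1$. By symmetry, assume that $a_1$ has an arc $e'$ to a vertex $v'$ in the segment $a_1a_2$.

Form $K'$ by identifying $v$ and $v'$ as one vertex $v^*$, so that $e$ and $e'$ become parallel. Every fracture that keeps them parallel has $w=0$. Sum $\mu(\rho)w(K'^\rho)$ over these fractures and expand by (5). Möbius inversion gives

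$$\sum_\sigma c(K'^\sigma)=0,\tag{12}$$

where $\sigma$ splits only $a_1$ and $v^*$, each into at most two pieces, and each split separates $e$ from $e'$.

Consider a non-zero term, and the component that contains $a_0$. It contains the active vertices $a_3,\dots,a_m=a_0$. Lemma 4 applies to it: either it is $K'$, or it has no parallel arcs and is not an out-star. So its contact graph is a cycle. The two neighbours of $a_0$ are $a_{-1}$ and, through the second strand, a piece $a'$ of $a_1$.

The piece of $v^*$ that holds $f$ must be a sink, or it would be a third neighbour. For the same reason it holds no arc from $a_2$ or $a_3$. So it holds only $f$ and one or both of $e,e'$. But $v^*$ has further ends, so it is split, and this piece holds exactly one of $e,e'$. Up to exchanging $e$ and $e'$, the term is therefore $K$, with $a_1$ possibly split.

If $a_1$ were split, the piece holding $e$ would be $a'$. The other piece would be in contact with $a_2$ alone, which is impossible in a cycle. So (12) reads $2c(K)=0$, a contradiction.

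*Conclusion.* Every vertex of $B$ is active. If $m=2$, then $B$ is a digon. If $m\ge3$, each segment is a digon or a lone arc, and the lone arcs point the same way. In both cases $K$ is a ring. □

### Theorems 1 and 2: every tame family is listed

Reversing all arcs preserves tameness. So either the out-degree is bounded, or all in-stars and all out-stars are allowed.

**Unbounded degrees.** Apply (7) with $x$ the centre of an in-star and $y$ the centre of an out-star, each with $j$ leaves. Then $T_{xy}$ is allowed, so $T_x$ or $T_y$ is allowed. Each of these contains the star with $j$ in-arcs and $j$ out-arcs. Hence all stars without digons are allowed.

Suppose that all stars with at most $j$ digons are allowed. Let $D$ have no digon, and attach $j$ pendant digons to each of its vertices. Replace each vertex of $D$, with its digons, by $p$ copies, and each arc of $D$ by all $p^2$ arcs between the copies. The group $\mathbb Z_p^{V(D)}$ acts. An invariant fracture is wide unless every arc of $D$ has a scattered bundle at one of its ends.

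Apply (6) to the fractures that scatter one chosen end of each arc of $D$. Their common refinements are unions of stars. So the test is allowed, and with it $D$ and its pendant digons. The case $j=0$ shows that every digraph without a digon is allowed. If the digon is not allowed, $\mathcal F$ is listed.

Suppose that the digon is allowed. Let $T$ be $K_{p,p}$ with every edge a digon, acted on by $\mathbb Z_p^2$. Four invariant fractures contain a digon: $T$ itself, which is wide, two unions of stars of $p$ digons, and their common refinement into single digons. The others have cumulant zero, except the finest. By (6), $w(T)\equiv2w(\text{star of }p\text{ digons})-1$. So all stars are allowed, and hence so is every digraph whose digons are all pendant.

Finally, apply the same replacement, with $j=0$, to an arbitrary digraph $D$. In an invariant fracture in which no arc of $D$ has both bundles whole, every digon has an end whose piece holds nothing else. Such fractures and their refinements are allowed, and the other invariant fractures are wide. By (6), $D$ is allowed.

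**Out-degree one.** For $\ell\ge2$, let $b_\ell=0$ if the directed $\ell$-cycle is allowed and $b_\ell=1$ otherwise. By Lemma 2, a digraph with out-degrees at most one has $w=\prod(1-b_{|C|})$, the product being over its cycles $C$.

Let $H$ be a figure of eight: directed cycles of lengths $\ell$ and $\ell'$ that share one vertex $x$. Expand the product inside (4) as a sum over sets of cycles. A set that misses a vertex other than $x$ contributes zero, since $\mu$ sums to zero there. Two sets remain: the two given cycles, and the single cycle that passes $x$ twice. Each forces one partition of $x$ into two pieces. By Theorem 3,

$$0=c(H)=b_{\ell+\ell'}-b_\ell b_{\ell'}.$$

Hence $b_\ell=b_{\ell\ell'}=b_{\ell'}$. Either all cycles are allowed, or $\mathcal F$ is the family of in-forests.

**Out-degree $d\ge2$.** Call a digraph *bad* if it has no parallel arcs, has out-degrees at most $d$ and is not allowed. We show that none exists.

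Call a bad ring *critical* if its cumulant is non-zero. A finest bad fracture of a bad digraph has cumulant $-1$. By Theorem 3, it has a critical ring as a component. Likewise, a ring with out-degrees at most $d$ and non-zero cumulant has a bad fracture, and so some fracture of it contains a critical ring. A *one-way arc* of a ring is an arc of its directed cycle whose reverse is absent.

*Step 1: branching.* Let a critical ring $K$ have at least three one-way arcs. Choose two of them, $e$ and $f$, such that the directed path $P$ from the head $u$ of $e$ to the tail of $f$ contains a third. Add a second copy of $P-u$, with its reverse and pendant arcs, attached to $u$ as the original is. Add a copy $f'$ of $f$ from its last vertex to the head of $f$. Delete one pendant arc at $u$ if there is one. The result $K'$ has out-degrees at most $d$.

Let $\rho$ move the head of $f$ to a new leaf, and let $\rho'$ do the same for $f'$. Both $K'^\rho$ and $K'^{\rho'}$ contain $K$, because the first arc of the other branch replaces the deleted pendant arc.

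In a fracture of $K'$ with non-zero cumulant, each of $f$ and $f'$ either ends in a leaf or lies on the directed cycle of a ring. These cycles are arc-disjoint closed directed trails of $K'$. The union of the two branches is entered only by $e$, so at most one of $f,f'$ lies on them. The fracture therefore refines $\rho$ or $\rho'$. By (6),

$$0=w(K')=0+0-w(K''),$$

where $K''$ has both heads moved. So $K''$ is bad. It becomes a tree when each digon is merged into one edge, and it has no digon if $K$ has none.

*Step 2: rings without digons, and rings of length two.* By Step 1 and Lemma 2, every critical ring has a digon. A critical ring of length two would have, by Lemma 3(a), a cover that is a ring with non-zero cumulant and no digon. Some fracture of that cover would contain a critical ring without a digon. So critical rings have length at least three.

*Step 3: at most two one-way arcs.* In $K''$ and in its fractures, the two arcs of each digon form a cut. This fails in every ring that Step 2 permits. So $K''$ cannot be bad, and a critical ring has at most two one-way arcs.

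*Step 4: no one-way arc.* Suppose that a critical ring $K$ has one. The voltage of Lemma 4 has sum zero on every digon, so $K[z]$ is a ring with at least $p$ one-way arcs and non-zero cumulant. Some fracture of it contains a critical ring $R$. By Step 2, $R$ contains a digon and a path between the digon's ends that avoids it. In $K[z]$ that path must use every one-way arc. So $R$ has at least $p$ one-way arcs, contrary to Step 3.

*Step 5: cycles of digons.* Every critical ring is now a cycle of digons with pendant arcs. Let $\mathcal F'$ consist of the digraphs that lie in $\mathcal F$ after $d-2$ pendant arcs are added at every vertex. This family is additive and has largest out-degree two. It is tame, because padding the gadgets turns its tests into tests for $\mathcal F$ with the same skeleton and cumulant. If $\mathcal F$ has a bad digraph, so does $\mathcal F'$. We may therefore assume $d=2$.

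For $\ell\ge3$, let $b_\ell=1$ if the cycle of $\ell$ digons is bad and $b_\ell=0$ otherwise. Such a cycle uses both out-arcs of each of its vertices. So if it appears in a fracture of a digraph with out-degrees at most two, it appears in the digraph itself. Hence every such digraph without parallel arcs has $w=\prod(1-b_{|C|})$, the product being over its cycles of digons.

Let $H$ be two cycles of $\ell$ digons that share one vertex, and expand $c(H)$ as for out-degree one. The two cycles can now be rejoined into one in two ways. By Theorem 3,

$$0=c(H)=2b_{2\ell}-b_\ell^2.$$

So $b_\ell=0$ for every $\ell$, and no digraph is bad. Thus $\mathcal F$ consists of all digraphs of out-degree at most $d$. This completes the proofs of Theorems 1 and 2. □

### Proposition 1

Let $M(G)$ be the mean number of arcs. Then $\log Z(G)=\int_0^1M(tG)\,dt/t$, and scaling preserves $k$-equivalence. So any order that determines $M$ also determines $Z$.

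For the second claim, fix a $k$-equivalent pair on $n_0$ tokens with different values of $Z$. Take $\lfloor n/n_0\rfloor$ disjoint copies of each and pad with isolated tokens. The two inputs remain $k$-equivalent, and their values of $\log Z$ differ by $\Omega(n)$. □

### Proposition 2

Let $\mathrm{ord}_{\mathcal F}\le k$, let $\mathcal A$ be a maximal additive subfamily, and fix $n$. By maximality, for each $H\notin\mathcal A$ some disjoint union of copies of $H$ with a member of $\mathcal A$ lies outside $\mathcal F$. Only finitely many $H$ have $n$ vertices. So there is one $Y\in\mathcal A$ such that, for all large primes $q$ and all $H$ on $n$ vertices, $qH\sqcup Y\in\mathcal F$ exactly when $H\in\mathcal A$.

For an integer matrix $G$, take the coefficient of $t^{|E(Y)|}$ in $Z_{\mathcal F}(qG\sqcup tY)$. Here $qG$ means $q$ disjoint copies of $G$, and $tY$ has potential $t$ on each arc of $Y$. Rotating the copies shows that this coefficient is congruent to $Z_{\mathcal A}(G)$ modulo $q$. Since $q$ is arbitrarily large, $Z_{\mathcal A}$ agrees on $k$-equivalent integer matrices. By Lemma 1 and the wall theorem, $\mathcal A$ is tame, and so it is listed.

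The matchings form an additive family, which lies in a maximal one by Zorn's lemma. Every listed family with an arc contains all in-forests or all out-forests. □

### Proposition 3

In the families of Theorem 1(i), a witness that is not optimal can be improved by adding, deleting or exchanging one arc. This multiplies its weight by at least $e^\beta$, and each witness arises in this way from at most $n^4$ others. So the non-optimal witnesses weigh at most $n^4e^{-\beta}Z$.

There are $(n+1)^{n-1}$ in-forests, which gives the upper bound for forests. For the lower bound, give score $1$ to the arcs $i\to i+1$ and to the arcs $i\to j$ with $j<i<n$, and score $-1$ to all others. The path $1\to2\to\dots\to n$ is the only in-forest of score $n-1$. Letting each of $2,\dots,n-1$ point to a smaller vertex gives $(n-2)!$ in-forests of score $n-2$. The path carries half of $Z$ only if $e^\beta\ge(n-2)!$. □

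## References

1. Mohsenvand, M. Attention Is Only as Good as Its Witnesses: When Higher-Order Layers Help, and When They Do Not. Preprint.
2. Kim, Y., Denton, C., Hoang, L. & Rush, A. M. Structured Attention Networks. In International Conference on Learning Representations (2017).
3. Koo, T., Globerson, A., Carreras, X. & Collins, M. Structured Prediction Models via the Matrix-Tree Theorem. In EMNLP-CoNLL, 141–150 (2007).
4. Liu, Y. & Lapata, M. Learning Structured Text Representations. Transactions of the Association for Computational Linguistics **6**, 63–75 (2018).
5. Valiant, L. G. The Complexity of Computing the Permanent. Theoretical Computer Science **8**, 189–201 (1979).
6. McDonald, R. & Satta, G. On the Complexity of Non-Projective Data-Driven Dependency Parsing. In International Conference on Parsing Technologies (2007).
7. Maron, H., Ben-Hamu, H., Serviansky, H. & Lipman, Y. Provably Powerful Graph Networks. In Advances in Neural Information Processing Systems (2019).
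8. Cai, J.-Y., Fürer, M. & Immerman, N. An Optimal Lower Bound on the Number of Variables for Graph Identification. Combinatorica **12**, 389–410 (1992).
9. Chebotarev, P. & Shamis, E. The Matrix-Forest Theorem and Measuring Relations in Small Social Groups. Automation and Remote Control **58**, 1505–1514 (1997).
10. Roth, M., Schmitt, J. & Wellnitz, P. Detecting and Counting Small Subgraphs, and Evaluating a Parameterized Tutte Polynomial: Lower Bounds via Toroidal Grids and Cayley Graph Expanders. In ICALP (2021). arXiv:2011.03433
11. Curticapean, R., Dell, H. & Marx, D. Homomorphisms Are a Good Basis for Counting Small Subgraphs. In Symposium on Theory of Computing (2017).
12. Dörfler, J., Roth, M., Schmitt, J. & Wellnitz, P. Counting Induced Subgraphs: An Algebraic Approach to #W[1]-hardness. arXiv:1904.10479 (2019).
13. Döring, S., Marx, D. & Wellnitz, P. Counting Small Induced Subgraphs with Edge-monotone Properties. arXiv:2311.08988 (2023).
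14. Dawar, A. & Richerby, D. The Power of Counting Logics on Restricted Classes of Finite Structures. In Computer Science Logic (2007).
15. Gross, J. L. & Tucker, T. W. Topological Graph Theory. Wiley (1987).
16. Peyerimhoff, N., Roth, M., Schmitt, J., Stix, J. & Vdovina, A. Parameterized (Modular) Counting and Cayley Graph Expanders. arXiv:2104.14596 (2021).
17. Curticapean, R. A Full Complexity Dichotomy for Immanant Families. In Symposium on Theory of Computing (2021).
18. Dawar, A., Pago, B. & Seppelt, T. Symmetric Algebraic Circuits and Homomorphism Polynomials. In Innovations in Theoretical Computer Science (2026). arXiv:2502.06740
19. Chekuri, C. & Chuzhoy, J. Polynomial Bounds for the Grid-Minor Theorem. Journal of the ACM **63** (2016).
20. Seymour, P. D. & Thomas, R. Graph Searching and a Min-Max Theorem for Tree-Width. Journal of Combinatorial Theory, Series B **58**, 22–33 (1993).
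21. Grohe, M. The Complexity of Homomorphism and Constraint Satisfaction Problems Seen from the Other Side. Journal of the ACM **54** (2007).
22. Stanley, R. P. Enumerative Combinatorics, Volume 1. 2nd edn, Cambridge University Press (2012).
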